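\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp moment exponents for optimal controls of linear
forward-backward stochastic systems with Poisson jumps under partial
information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which moments of the data are inherited by the optimal control of a forward-backward stochastic system when controls are adapted to an arbitrary subfiltration. Our systems are linear with deterministic coefficients, fully coupled through their drifts, and driven by additive Brownian and Poisson noise. Their decoupling Riccati equation is assumed solvable, and the cost is smooth and strongly convex. For bounded data and every subfiltration, the optimal control lies in $L^p$, $p>2$, provided that
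\[
\kappa\max_{0\le\theta\le1}\frac{\theta-\theta^{p-1}}{1+\theta^p}<1,
\]
where $\kappa$ is an explicit gain of the system. This is sharp: for every $\kappa>1$ there is a quadratic problem with a two-valued terminal condition whose optimal control has no moment of the critical order. For quadratic costs we also give a necessary condition for each individual system, and show that no moment is lost when the conditional expectations of the two filtrations commute. For the scalar backward regulator with a long horizon $T$, the critical exponent exceeds $2$ by a quantity of exact order $T^{-1/2}$.
\end{abstract}

\section{Introduction}

A controller with partial information is often described by a subfiltration $\mathcal G_t\subset\mathcal F_t$ on which no structure is imposed. Maximum principles in this generality were proved by Baghery and {\O}ksendal \cite{BO} for forward systems, by {\O}ksendal and Sulem \cite{OS} for partially coupled forward-backward systems, and by Meng \cite{Meng} for fully coupled systems with Poisson jumps.

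Such results are usually stated under more than square integrability. Conditions (3.3)--(3.10) of \cite{Meng} ask that products of state and adjoint processes be square integrable, so they are conditions of fourth order. In models with observation noise, Wang, Wu and Xiong \cite{WWX} work with controls having eight moments, and Meng, Shi and Tang \cite{MST} reduce this to four. For a given control, moments of the state can be obtained from $L^p$ estimates such as those of Li and Wei \cite{LW}. For the optimal control, however, convexity supplies only two moments. This suggests a question that does not seem to have been considered:

\begin{quote}
If the data are bounded and the problem is strongly convex, how many moments does the optimal control have under an arbitrary subfiltration?
\end{quote}

In this paper we answer it for linear systems with deterministic coefficients and additive noise, under assumptions $(H_1)$ and $(H_2)$ below. The martingale integrands of the backward equation enter neither the coefficients nor the cost. For $p\ge2$ put
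\begin{equation}\label{Mp}
F_p(\theta)=\frac{\theta-\theta^{p-1}}{1+\theta^p},\qquad
M_p=\max_{0\le\theta\le1}F_p(\theta)=\max_{s\ge0}\frac{\sinh((1-2/p)s)}{\cosh s}.
\end{equation}
The last expression comes from $\theta=e^{-2s/p}$. It shows that $M_p$ increases continuously and strictly from $M_2=0$ to the limit $1$. Define $p(\kappa)$ by $\kappa M_{p(\kappa)}=1$ if $\kappa>1$, and put $p(\kappa)=\infty$ otherwise. For example, $M_4=1/\sqrt8$, so $p(\sqrt8)=4$.

Let $p^*$ be the supremum of the $p$ for which the optimal control of a given system is in $L^p$ for all subfiltrations and all bounded data. We attach two deterministic numbers $\kappa_0\le\kappa$ to the system and prove that
\[
p(\kappa)\le p^*\le p(\kappa_0).
\]
The lower bound holds for convex costs and convex control constraints, and the upper bound for unconstrained quadratic costs. The bounds coincide for a class of fully coupled scalar systems. For each $\kappa>1$, an explicit optimal control has a power tail of exponent exactly $p(\kappa)$, and for $\kappa\ge\sqrt8$ it violates condition (3.9) of \cite{Meng}. Even in the simplest backward regulator, on a horizon $T\ge11$, there may be no optimal control among those with four moments.

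The loss comes from the combination of a backward equation with a general subfiltration. The backward state is an $\mathcal F$-forecast of the control, while the optimal control is a $\mathcal G$-forecast of the state. In the simplest case this leads to an equation $U+\kappa^2PQU=f$ with two conditional expectations $P$ and $Q$. The operator $PQP$ is nonnegative on $L^2$, but it can have negative spectrum on $L^p$. For quadratic costs we show that nothing is lost if the system is purely forward or if the conditional expectations commute. They commute in the delay example of \cite{Meng}, and also when the controller observes part of the Brownian motion, as in the explicit linear-quadratic solution of \cite{WWY}.

Several ideas are borrowed. The result resembles Meyers' theorem \cite{Mey}, in which ellipticity yields $2+\epsilon$ moments of a gradient. The constant $M_p$ is known as the numerical radius of the quarter turn on real $\ell_p^2$; see \cite{MMP}. Reducing an $L^p$ estimate to a two-point inequality is a standard device for symmetric Markov operators \cite{LP}. Our extremal signal has the chain structure of Rubinstein's electronic mail game \cite{Rub}, and Lemma \ref{index} is an instance of the classical index computation for Toeplitz operators.

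Section 2 formulates the problem. Sections 3 and 4 contain the sufficient and the necessary condition, and Section 5 treats the regulator.

\section{Statement of the optimal control problem}

Let $B$ be a $d$-dimensional Brownian motion, $d\ge1$. Let $N(de,dt)$ be an independent compensated Poisson random measure on $\mathscr E$ with finite characteristic measure $\pi$. Their augmented filtration is $\{\mathcal F_t\}$, and $\{\mathcal G_t\}$ is any subfiltration satisfying the usual conditions. We write
\[
Q_t=E[\,\cdot\,|\mathcal F_t],\qquad P_t=E[\,\cdot\,|\mathcal G_t],\qquad
\mu=dt+\delta_0+\delta_T,\qquad q=\frac p{p-1}.
\]
Matrices carry the operator norm. The pairing $(\cdot,\cdot)$ and the norm $\|\cdot\|_p$ refer to $dt\otimes\mathbb P$ for controls and to $\mu\otimes\mathbb P$ for outputs.

The state $(x,y)\in R^n\times R^m$ solves
\begin{equation}\label{state}
\left\{\begin{aligned}
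dx_t&=(A_1x_t+A_2y_t+D_1v_t)\,dt+g_t\,dB_t+\int_{\mathscr E}\sigma_t(e)N(de,dt),\\
dy_t&=-(A_3x_t+A_4y_t+D_2v_t)\,dt+z_t\,dB_t+\int_{\mathscr E}r_t(e)N(de,dt),\\
x_0&=a,\qquad y_T=\xi .
\end{aligned}\right.
\end{equation}
The output is $o_t=C_1(t)x_t+C_2(t)y_t-\chi_t$, where $\chi$ is a target process, and the cost is
\begin{equation}\label{cost}
J(v)=E\Big[\int_0^Tc(t,v_t)\,dt+\int_{[0,T]}\ell(s,o_s)\,\mu(ds)\Big].
\end{equation}
The two atoms of $\mu$ allow costs on $y_0$ and $x_T$. A control is admissible if it is $\mathcal G$-progressive, square integrable and takes values in $\mathcal U\subset R^k$. We assume the following throughout.

\medskip
$(H_1)$ The matrices $A_i,C_i,D_i$ are bounded Borel functions of $t$. The processes $g,\sigma$ are bounded and predictable, $\chi$ is bounded and progressive, and $\xi\in L^2(\mathcal F_T)$. The equation
\[
\dot\Pi+\Pi A_1+A_4\Pi+\Pi A_2\Pi+A_3=0,\qquad \Pi(T)=0,
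\]
has a solution on $[0,T]$.

$(H_2)$ The set $\mathcal U$ is closed and convex and contains $0$. The functions $c,\ell$ are Borel and nonnegative, with $c(t,0)=\ell(t,0)=0$. The function $c(t,\cdot)-\frac12|\cdot|^2$ is convex, with a gradient that is Lipschitz uniformly in $t$. The function $\ell(t,\cdot)$ is convex with a $1$-Lipschitz gradient.
\medskip

The constants in $(H_2)$ are normalizations, obtained by scaling $J$ and the output. The \emph{quadratic case} is $\mathcal U=R^k$, $c=\frac12|v|^2$, $\ell=\frac12|o|^2$. The \emph{data} are $(a,g,\sigma,\chi,\xi)$, and we call them bounded if $\xi$ is bounded too.

Put $C=C_1+C_2\Pi$ and $D=D_2+\Pi D_1$. Let $\Phi(s,t)$ and $\Psi(s,t)$ equal $I$ at $s=t$ and solve
\[
\partial_s\Phi=(A_1+A_2\Pi)(s)\Phi,\qquad \partial_s\Psi=-(A_4+\Pi A_2)(s)\Psi .
\]
The substitution $\eta=y-\Pi x$ turns \eqref{state} into a linear backward equation, with solution
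\[
\eta_s=Q_s\Big[\Psi(s,T)\xi+\int_s^T\Psi(s,t)D(t)v_t\,dt\Big],
\]
followed by a forward equation with drift $(A_1+A_2\Pi)x+A_2\eta+D_1v$. So \eqref{state} has a unique strong solution. Its output is $o=o^0+Sv$, where $o^0$ is the output for $v=0$ and
\begin{equation}\label{S}
(Sv)_s=\int_0^T\mathsf L(s,t)v_t\,dt,\qquad \mathsf L(s,t)=\int L(s,t;d\rho)\,Q_\rho .
\end{equation}
Here $L(s,t;\cdot)$ is the deterministic matrix-valued measure
\begin{equation}\label{L}
\begin{aligned}
L(s,t;d\rho)={}&\big[1_{t\le s}\,C(s)\Phi(s,t)D_1(t)+1_{t>s}\,C_2(s)\Psi(s,t)D(t)\big]\delta_s(d\rho)\\
&+1_{0<\rho<s\wedge t}\,C(s)\Phi(s,\rho)A_2(\rho)\Psi(\rho,t)D(t)\,d\rho .
\end{aligned}
\end{equation}
Its total variation $\bar L(s,t)$ is bounded, so $S$ is bounded on every $L^p$. If $\xi\in L^p$ with $2\le p<\infty$, then $\sup_s\|o^0_s\|_{L^p}<\infty$.

The functional $J$ is continuous and strongly convex, so there is a unique optimal control $u$. In the quadratic case it is characterized by
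\begin{equation}\label{foc}
(u,v)+(Su+o^0,Sv)=0\quad\text{for all admissible }v,
\end{equation}
or equivalently by
\begin{equation}\label{foc2}
u_t=-P_t\int\mathsf L(s,t)^*(Su+o^0)_s\,\mu(ds).
\end{equation}

The \emph{gain} $\kappa$ is the norm of the integral operator $L^2(dt)\to L^2(\mu)$ with kernel $\bar L$. To define $\kappa_0$, let $0<\rho\le\tau<T$. For a deterministic $v\in L^2(\tau,T)$, extended by zero, put
\[
(S_\rho v)_s=\int_0^TL(s,t;[\rho,T])\,v_t\,dt,\qquad J_\rho(v)=\|v\|_2^2+\|S_\rho v\|_2^2 .
\]
Thus $S_\rho v$ is the response to a control that starts at time $\tau$ and is announced at time $\rho$. The \emph{announcement gain} $\kappa_0\ge0$ is defined by
\begin{equation}\label{k0}
1+\kappa_0^2=\sup_{0<\rho\le\tau<T}\ \sup_{0\ne v\in L^2(\tau,T)}\frac{J_\rho(v)}{J_\tau(v)} .
\end{equation}
Since $\|S_\rho\|\le\kappa$, we have $\kappa_0\le\kappa$. Neither number depends on the data or on the subfiltration.

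\section{A Partial Information Sufficient Condition for Integrability}

We begin with two lemmas. Fix $p>2$, and for $R>0$ put $\gamma(U)=\min(|U|,R)^{p-2}$.

\begin{lem}\label{two}\textbf{(Two-Point Inequality)}
Let $U,W$ be square integrable random vectors, $\Lambda$ a matrix and $Q$ any conditional expectation. Then
\[
E\langle\Lambda QU,\gamma(W)W\rangle-E\langle\Lambda Q(\gamma(U)U),W\rangle
\le M_p|\Lambda|\,E\big[\gamma(U)|U|^2+\gamma(W)|W|^2\big].
\]
\end{lem}

\begin{proof}
Both sides depend only on the separate conditional laws of $U$ and $W$. We may therefore take $U$ and $W$ conditionally independent. The left side is then $E[\langle\Lambda U,W\rangle(\gamma(W)-\gamma(U))]$, and it suffices to show that
\[
|U||W|\,|\gamma(U)-\gamma(W)|\le M_p\big(\gamma(U)|U|^2+\gamma(W)|W|^2\big).
\]
By symmetry let $0<|W|\le|U|$, and put $\theta=|W|/|U|$. Then $\varrho=\gamma(W)/\gamma(U)$ lies in $[\theta^{p-2},1]$. The inequality reads $\theta(1-\varrho)/(1+\theta^2\varrho)\le M_p$. Its left side decreases in $\varrho$ and equals $F_p(\theta)$ at $\varrho=\theta^{p-2}$.
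\end{proof}

\begin{lem}\label{skew}
Let $S$ have the form \eqref{S}, where now $\{Q_\rho\}$ is any measurable family of conditional expectations, $\mu$ is any finite measure, and $L$ is any deterministic kernel with bounded $\bar L$ and gain $\kappa$. Let $u,w\in L^2$ and $f_1,f_2\in L^p$. Suppose that
\begin{equation}\label{pair}
(\alpha u,u)\le-(S(\alpha u),w)+(\alpha u,f_1),\qquad
(\beta w,w)\le(Su,\beta w)+(\beta w,f_2)
\end{equation}
whenever $\alpha_t$ and $\beta_s$ are bounded nonnegative Borel functions of $(t,u_t)$ and $(s,w_s)$ respectively. If $\kappa M_p<1$, then
\[
\|u\|_p+\|w\|_p\le C_0(\|f_1\|_p+\|f_2\|_p),
\]
where $C_0$ depends only on $\bar L$, $\mu$ and $p$.
\end{lem}

\begin{proof}
Choose $\kappa'>\kappa$ with $\kappa'M_p<1$. On $L^2(dt)\oplus L^2(\mu)$, let $\mathbf L$ be the symmetric operator whose off-diagonal blocks have kernel $\bar L$ and whose diagonal blocks vanish. Its norm is $\kappa$. Put
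\[
(\psi_1,\psi_2)=\sum_{j\ge0}(\mathbf L/\kappa')^j(1,1).
\]
These functions are at least $1$, and they are bounded because $\bar L$ is bounded. They satisfy
\begin{equation}\label{schur}
\int\bar L(s,t)\psi_1(t)\,dt\le\kappa'\psi_2(s),\qquad
\int\bar L(s,t)\psi_2(s)\,\mu(ds)\le\kappa'\psi_1(t).
\end{equation}

Let $U=u/\psi_1$, $W=w/\psi_2$, $\alpha=\gamma(U)$ and $\beta=\gamma(W)$. The number $I_R=(\alpha u,u)+(\beta w,w)$ is finite. By Lemma \ref{two} and \eqref{schur},
\begin{align*}
(Su,\beta w)-(S(\alpha u),w)
&\le M_p\iint\bar L(s,t)\psi_1(t)\psi_2(s)\,E\big[\alpha_t|U_t|^2+\beta_s|W_s|^2\big]dt\,\mu(ds)\\
&\le\kappa'M_pI_R .
\end{align*}
Since $\alpha\le|u|^{p-2}$, we have $|\alpha u|^q\le\alpha|u|^2$, and likewise $|\beta w|^q\le\beta|w|^2$. Adding the two inequalities \eqref{pair} and using H\"older's inequality gives
\[
(1-\kappa'M_p)I_R\le I_R^{1/q}(\|f_1\|_p+\|f_2\|_p).
\]
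As $R\to\infty$, $I_R$ increases to $E\int\psi_1^{2-p}|u|^pdt+E\int\psi_2^{2-p}|w|^pd\mu$. The assertion follows.
\end{proof}

\begin{thm}\label{suff}\textbf{(The Sufficient Condition)}
Let $p>2$, $\kappa M_p<1$ and $\xi\in L^p$. Then for every subfiltration the optimal control satisfies $\|u\|_p\le C_0\|o^0\|_p$, with $C_0$ independent of the subfiltration and the data. In particular $p^*\ge p(\kappa)>2$.
\end{thm}

\begin{proof}
Let $w_s=\nabla\ell(s,o_s)$, where $o=o^0+Su$, and let $\alpha,\beta$ be as in Lemma \ref{skew}. For small $\delta>0$ the control $(1-\delta\alpha)u$ is admissible, because $\mathcal U$ is convex and contains $0$. Differentiating its cost at $\delta=0$ gives
\[
(\alpha u,\nabla c(\cdot,u))+(S(\alpha u),w)\le0 .
\]
By $(H_2)$, $\nabla c(t,0)=0$ and $\langle v,\nabla c(t,v)\rangle\ge|v|^2$. This proves the first inequality in \eqref{pair}, with $f_1=0$.

A convex function with a $1$-Lipschitz gradient satisfies
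\[
|\nabla\ell(o)-\nabla\ell(o')|^2\le\langle\nabla\ell(o)-\nabla\ell(o'),o-o'\rangle
\]
by the Baillon--Haddad theorem \cite{BH}. Taking $o'=0$ gives $|w|^2\le\langle w,Su+o^0\rangle$. This proves the second inequality, with $f_2=o^0$. Lemma \ref{skew} completes the proof.
\end{proof}

In the quadratic case, the familiar information structures need no restriction on $p$.

\begin{thm}\label{comm}\textbf{(Commuting Information)}
In the quadratic case, suppose that $P_tQ_s=Q_sP_t$ for all $s,t$, or that $D=0$. Then, with a constant $C_0$ depending only on the system,
\[
\operatorname*{ess\,sup}_t\|u_t\|_{L^p}\le C_0\sup_s\|o^0_s\|_{L^p},\qquad 2\le p\le\infty .
\]
\end{thm}

The first hypothesis holds for $\mathcal G_t=\mathcal F_{(t-\delta)^+}$. It also holds if the controller observes some components of $B$ and the jumps with marks in a given set, for then $Q_sP_t=P_{s\wedge t}$. The second hypothesis covers purely forward systems.

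\begin{proof}
We treat $p<\infty$ with constants independent of $p$; the case $p=\infty$ follows in the limit. Write \eqref{foc2} as $u+Ku=f$, where $\sup_t\|f_t\|_{L^p}$ is bounded by a multiple of $\sup_s\|o_s^0\|_{L^p}$ and $K$ has the bounded operator-valued kernel
\[
K(t,t')=P_t\int\mathsf L(s,t)^*\mathsf L(s,t')\,\mu(ds)\,P_{t'} .
\]
If $D=0$, then by \eqref{L} only the operators $Q_s$ with $s\ge t\vee t'$ occur here. Replacing them by $P_s$ does not change $K$. So it suffices to treat the commuting case.

Let $\mathcal Y_p=L^2(0,T;L^p(\Omega;R^k))$ and $t_i=iT/\nu$. For $0\le i,j\le\nu$ put
\[
\Delta_{ij}=(Q_{t_i}-Q_{t_{i-1}})(P_{t_j}-P_{t_{j-1}}),\qquad Q_{t_{-1}}=P_{t_{-1}}=0 .
\]
These are projections of norm at most $4$. They commute with $K$, and $\sum\Delta_{ij}u=u$. On the range of $\Delta_{ij}$ we have $Q_\rho=1_{\rho\ge t_i}$ for $\rho\notin(t_{i-1},t_i)$, and $P_t=1_{t\ge t_j}$ for $t\notin(t_{j-1},t_j)$.

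Let $K^{ij}$ be obtained from $K$ by making these replacements for all $\rho$ and $t$. By \eqref{L}, on the range of $\Delta_{ij}$ the two kernels differ by $O(1/\nu)$ unless $t$ or $t'$ lies in $(t_{j-1},t_j)$. Hence $K-K^{ij}$ has norm $O(\nu^{-1/2})$ on $\Delta_{ij}\mathcal Y_p$.

The operator $K^{ij}$ is deterministic and nonnegative on $L^2(0,T;R^k)$, and its kernel is bounded uniformly in $\nu,i,j$. The identity
\begin{equation}\label{res}
(I+K^{ij})^{-1}=I-K^{ij}+K^{ij}(I+K^{ij})^{-1}K^{ij}
\end{equation}
shows that $(I+K^{ij})^{-1}-I$ also has a uniformly bounded kernel. These inverses are therefore uniformly bounded on $\mathcal Y_p$.

For one sufficiently large $\nu$, it follows that $I+K$ has a uniformly bounded inverse on every $\Delta_{ij}\mathcal Y_p$, $p\ge2$. Uniqueness for $p=2$ identifies $\Delta_{ij}u$ with the solution in $\mathcal Y_p$. Summing over $i,j$ bounds $u$ in $\mathcal Y_p$, and $u=f-Ku$ gives the stated estimate.
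\end{proof}

\section{A Partial Information Necessary Condition for Integrability}

From now on we work in the quadratic case. The controller will observe a geometric random variable with an error of one bit. Fix $p>2$ and $\theta\in(0,1)$, and put $b=\theta^p$. Let $G\in\{0,1,\dots\}$ and $\varepsilon\in\{0,1\}$ be independent, with
\[
\mathbb P(G=j,\ \varepsilon=i)=(1-b)\,b^{2j+i},\qquad O=G+\varepsilon .
\]
On functions $f$ of $O$ define $\Gamma f=E[E[f|G]\,|\,O]$. We have $E[f|G=j]=(f_j+bf_{j+1})/(1+b)$. Given $O=j\ge1$, the values $G=j-1$ and $G=j$ have odds $1:b$. Hence
\begin{equation}\label{Gamma}
(\Gamma f)_0=\frac{f_0+bf_1}{1+b},\qquad
(\Gamma f)_j=\frac{f_{j-1}+2bf_j+b^2f_{j+1}}{(1+b)^2}\quad(j\ge1).
\end{equation}
Let $L^q_0$ be the space of functions of $O$ that lie in $L^q$ and have mean zero.

\begin{lem}\label{index}
Let $\lambda>-1$. On $L_0^q$, the operator $I+\lambda\Gamma$ is Fredholm of index $0$ if $\lambda F_p(\theta)^2<1$, and of index $1$ if $\lambda F_p(\theta)^2>1$.
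\end{lem}

\begin{proof}
For $\lambda\le0$ the operator is invertible, since $\|\Gamma\|\le1$. Let $\lambda>0$. Constants form an invariant complement of $L_0^q$ on which the operator is invertible, so we may work on all functions of $O$ in $L^q$.

The probability $\mathbb P(O=j)$ is comparable to $b^{2j}$, so $h_j=\theta^{2(p-1)j}f_j$ identifies this space with $\ell^q$. Let $(Vh)_j=h_{j+1}$. By \eqref{Gamma},
\[
V(I+\lambda\Gamma)=\varpi(V),\qquad
\varpi(\zeta)=\zeta+\lambda\,\frac{(\theta^{p-1}+\theta\zeta)^2}{(1+b)^2}.
\]
Since $\varpi(0)>0>\varpi(-\theta^{p-2})$, the roots satisfy $\zeta_2<-\theta^{p-2}<\zeta_1<0$. Also $\varpi(-1)=\lambda F_p(\theta)^2-1$. Thus $\zeta_2<-1$ in the first case and $\zeta_2>-1$ in the second.

On $\ell^q$, the operator $V-\zeta$ is invertible for $|\zeta|>1$ and is Fredholm of index $1$ for $|\zeta|<1$. Additivity of the index proves the lemma.
\end{proof}

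\begin{thm}\label{nec}\textbf{(The Necessary Condition)}
In the quadratic case, let $\kappa_0M_p>1$. Then there are bounded data and a subfiltration, generated by one observation at one deterministic time, for which
\[
E\Big(\int_0^T|u_t|\,dt\Big)^p=\infty .
\]
In particular $p^*\le p(\kappa_0)$.
\end{thm}

\begin{proof}
We construct a nonzero solution of the homogeneous optimality equation in $L^q$, and use it as an obstruction to solvability in $L^p$.

\emph{Step 1: the deterministic operators.} By \eqref{k0} there are $0<\rho<\tau<T$ such that $\sup_vJ_\rho(v)/J_\tau(v)>1+M_p^{-2}$. On $L^2(\tau,T;R^k)$ let $K_\rho=S_\rho^*S_\rho$ and $K_\tau=S_\tau^*S_\tau$. They have bounded kernels, and so does $(I+K_\tau)^{-1}-I$, as in \eqref{res}.

By \eqref{L}, $(S_\rho-S_\tau)v$ depends only on the vector $\int_\tau^T\Psi(\tau,t)D(t)v_t\,dt$. Therefore
\[
Z=(I+K_\tau)^{-1}(K_\rho-K_\tau)
\]
has finite rank. It is symmetric for the inner product $\langle v,v'\rangle_\tau=((I+K_\tau)v,v')$. So it is a finite sum
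\[
Z=\sum_i\lambda_i\langle\cdot,e_i\rangle_\tau\,e_i,
\]
with $\lambda_i\ne0$ and with $e_i$ orthonormal for this inner product. The functions $e_i=\lambda_i^{-1}Ze_i$ are bounded. Each $\lambda_i=J_\rho(e_i)-1$ exceeds $-1$, and the largest, say $\lambda_1$, exceeds $M_p^{-2}$. Choose $\theta$ so that $\lambda_1F_p(\theta)^2>1$ and $\lambda_iF_p(\theta)^2\ne1$ for every $i$.

Let $\mathcal X_q=L^q(\tau,T;(L_0^q)^k)$, and define its dual $\mathcal X_p$ in the same way. Elements are extended by zero to $[0,\tau)$. On $\mathcal X_q$ consider
\[
H=I+K_\tau+(K_\rho-K_\tau)\Gamma=(I+K_\tau)(I+Z\Gamma).
\]
The first factor is invertible. The bounded projections $\langle\cdot,e_i\rangle_\tau e_i$ split the second into the operators $I+\lambda_i\Gamma$ and an identity. By Lemma \ref{index}, $H$ is Fredholm of index at least $1$.

\emph{Step 2: the subfiltration.} Let $0<\delta<\min(\rho,\tau-\rho)$. Realize $G$ as a function of $B_\rho-B_{\rho-\delta}$, and $\varepsilon$ as a function of $B_\tau-B_{\tau-\delta}$. Up to null sets, let $\mathcal G_t$ be trivial for $t<\tau$ and generated by $O$ for $t\ge\tau$.

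For $v\in\mathcal X_q$ put $\bar v_t=E[v_t|G]$ and $S'v=S_\rho\bar v+S_\tau(v-\bar v)$. For $s$ outside $(\rho-\delta,\rho)\cup(\tau-\delta,\tau)$ we have
\[
Q_sv_t=1_{s\ge\rho}\,\bar v_t+1_{s\ge\tau}\,(v_t-\bar v_t).
\]
By \eqref{L}, the norms of $S-S'$ from $\mathcal X_q$ to $L^q$ and from $\mathcal X_p$ to $L^p$ therefore tend to $0$ with $\delta$. Since $v-\bar v$ has conditional mean zero given $G$,
\[
(v,v')+(S'v,S'v')=(Hv,v'),\qquad v\in\mathcal X_q,\ v'\in\mathcal X_p .
\]

Regarded as spaces of sequence-valued functions, $\mathcal X_q$ and $\mathcal X_p$ do not depend on $\delta$, and neither does $H$. The Fredholm index is stable under perturbations of small norm. So for small $\delta$ the operator on $\mathcal X_q$ defined by the form $(v,v')+(Sv,Sv')$ has positive index. Hence there is $0\ne\varphi\in\mathcal X_q$ such that
\begin{equation}\label{null}
(\varphi,v)+(S\varphi,Sv)=0
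\end{equation}
for all $v\in\mathcal X_p$. Both $\varphi$ and $S\varphi$ have mean zero, so \eqref{null} also holds for deterministic $v\in L^p$. It therefore holds for every admissible $v\in L^p$. It also shows that $S\varphi\ne0$.

\emph{Step 3: the data.} Suppose that the data are bounded and $E(\int_0^T|u_t|dt)^p<\infty$. Then \eqref{S} and \eqref{L} give $Su\in L^p$, and \eqref{foc2} gives $u\in L^p$. By density, \eqref{foc} extends to $v=\varphi$. Subtracting \eqref{null} with $v=u$, we obtain
\begin{equation}\label{obstr}
(o^0,S\varphi)=0 .
\end{equation}
Now take $a,g,\sigma,\xi$ equal to zero and $\chi=S\varphi/|S\varphi|$, with $0/0=0$. Then $(o^0,S\varphi)=-\|S\varphi\|_1\ne0$. These data have the required property.
\end{proof}

Bounded controls are dense among the admissible ones, and the minimizer is unique. So in Theorem \ref{nec} the infimum of $J$ over controls with $p$ moments is not attained.

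\begin{cor}\label{exact}
In the quadratic case, let $x,y,v,o$ be scalar and let $A_2$, $A_3$, $C_1$, $C_2$, $D_1$, $D_2$ be nonnegative. Suppose that for some $\tau\in(0,T)$ we have $D_1=D_2=0$ on $[0,\tau)$ and $C_1=C_2=0$ outside $(0,\tau)$. Then $p^*=p(\kappa)$.
\end{cor}

\begin{proof}
The Riccati equation gives $\Pi\ge0$, so $L\ge0$. The kernels of $S_\rho$ then increase to $\bar L$ as $\rho\downarrow0$, and $\bar L(s,t)=0$ for $t<\tau$. Hence the norm of $S_\rho$ on $L^2(\tau,T)$ tends to $\kappa$. Since $S_\tau=0$, we get $\kappa_0=\kappa$. Apply Theorems \ref{suff} and \ref{nec}.
\end{proof}

The next example shows that Theorem \ref{suff} fails at the endpoint $\kappa M_p=1$.

\begin{thm}\label{example}\textbf{(An Optimal Control with a Power Tail)}
Let $\kappa>1$ and $T=4$. The scalar problem
\begin{gather*}
dx_t=1_{[1,2)}(t)\,y_t\,dt,\qquad
dy_t=-1_{[3,4]}(t)\,v_t\,dt+z_t\,dB_t+\int_{\mathscr E}r_t(e)N(de,dt),\\
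x_0=0,\qquad y_4=\xi,\qquad J(v)=\frac12E\Big[\int_0^4v_t^2\,dt+\kappa^2x_4^2\Big]
\end{gather*}
has gain $\kappa$. For a suitable subfiltration and a two-valued $\xi$, its optimal control is $u=U1_{[3,4]}$, where $E|U|^s<\infty$ for $0<s<p(\kappa)$ and $E|U|^{p(\kappa)}=\infty$.
\end{thm}

\begin{proof}
Here $\bar L(s,t)=\kappa1_{\{4\}}(s)1_{[3,4]}(t)$, so the gain is $\kappa$. Let $p=p(\kappa)$ and choose $\theta$ with $F_p(\theta)=M_p=1/\kappa$. Realize $G$ as a function of $B_1$ and $\varepsilon$ as a function of $B_3-B_2$. The controller observes only $O$, at time $3$.

If $\xi$ is a function of $O$, then $x_4=E[\xi+\int_3^4v_t\,dt\,|\,G]$. By \eqref{foc2}, a square integrable control $U1_{[3,4]}$ is optimal if $U=-\kappa^2\Gamma(\xi+U)$.

Put $Y=(-\theta^{-2})^O$. By \eqref{Gamma}, $\Gamma Y=-\kappa^{-2}Y$ on $\{O\ge1\}$ and $\Gamma Y=1/(\kappa\theta)$ on $\{O=0\}$. The optimality equation therefore holds with
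\[
\xi=(1+\kappa/\theta)\,1_{\{O=0\}},\qquad U=Y-\xi .
\]
Finally, $E|Y|^s$ is comparable to $\sum_j\theta^{2(p-s)j}$, which is finite exactly when $s<p$. In particular $U\in L^2$.
\end{proof}

This control is c\`adl\`ag, so it is admissible in the sense of \cite{Meng}. On $[2,3]$, the forward adjoint process of that paper is $\hat k_t=-\kappa^2x_4$, whose modulus is a positive multiple of $\theta^{-2G}$. Moreover $E[\int_2^3|z_t|^2dt\,|\,\mathcal F_2]=\operatorname{Var}(Y|G)$ is a positive multiple of $\theta^{-4G}$. For $\kappa\ge\sqrt8$ we have $p\le4$, and therefore
\[
E\int_2^3\hat k_t^2|z_t|^2dt=\mathrm{const}\cdot E\,\theta^{-8G}=\infty .
\]
So condition (3.9) of \cite{Meng} fails at the optimal control itself. This does not contradict the theorems of \cite{Meng}. It shows that their integrability hypotheses do not follow from bounded data and strong convexity.

\section{The backward regulator}

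The loss of moments also occurs with constant coefficients. Consider the scalar problem
\[
dy_t=-v_t\,dt+z_t\,dB_t+\int_{\mathscr E}r_t(e)N(de,dt),\qquad y_T=\xi,
\]
\[
J(v)=\frac12E\int_0^T\big(v_t^2+(y_t-\chi_t)^2\big)dt .
\]
There are no endpoint costs, so we take $\mu=dt$. The gain is proportional to $T$, and Theorem \ref{suff} bounds $p^*-2$ from below only by a multiple of $1/T$. A second use of Lemma \ref{skew} gives the correct order.

\begin{thm}\label{reg}
For this problem $\kappa_0^2=\max_{0\le\tau\le T}\tau\tanh(T-\tau)$, and
\[
p(2\sqrt T)\le p^*\le p(\kappa_0).
\]
Consequently
\[
1.5\le\liminf_{T\to\infty}\sqrt T\,(p^*-2)\le\limsup_{T\to\infty}\sqrt T\,(p^*-2)\le3.02 .
\]
The data in Theorem \ref{nec} can be chosen with $\chi=0$ and $|\xi|\le1$. In particular, for $T\ge11$ there are such data and a subfiltration for which $E(\int_0^T|u_t|dt)^4=\infty$.
\end{thm}

\begin{proof}
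\emph{Upper bound.} Here $(Sv)_s=Q_s\int_s^Tv_t\,dt$, and
\[
J_\rho(v)-J_\tau(v)=(\tau-\rho)\Big(\int_\tau^Tv_t\,dt\Big)^2 .
\]
Under the constraint $\int_\tau^Tv_t\,dt=1$, the minimum of $J_\tau$ is $\coth(T-\tau)$, attained when $\int_s^Tv_t\,dt=\sinh(T-s)/\sinh(T-\tau)$. This gives $\kappa_0$, and Theorem \ref{nec} gives the upper bound.

To choose the data, let $\varphi$ be as in \eqref{null}, so that $\varphi_t=-P_t\int_0^t(S\varphi)_s\,ds$. Put $\Sigma=\int_0^T(S\varphi)_s\,ds$. If $\Sigma=0$, then $\varphi_t=P_t\int_t^T(S\varphi)_s\,ds$, whence $E|\varphi_t|\le T\int_t^TE|\varphi_s|\,ds$ and $\varphi=0$. So $E|\Sigma|>0$. For $\chi=0$ and $\xi=\operatorname{sign}\Sigma$ we get $(o^0,S\varphi)=E|\Sigma|$, which violates \eqref{obstr}. If $T\ge11$, then $\kappa_0^2\ge9\tanh2>8=M_4^{-2}$.

\emph{Lower bound.} Let the data be bounded and the subfiltration arbitrary. Then $o^0$ is bounded. We first solve the part of the optimality system that the controller can see. Put
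\[
\hat y_t=P_t\int_t^Tu_s\,ds,\qquad w_t=(Su)_t-\hat y_t=(Q_t-P_t)\int_0^Tu_s\,ds .
\]
By \eqref{foc2} we may take $u_t=-P_t\int_0^t(Su+o^0)_s\,ds$ for every $t$.

Fix $t$, and for $s\ge t$ let $\bar u(s)=P_tu_s$ and $\bar y(s)=\int_s^T\bar u$. Then $\bar y'=-\bar u$ and $\bar u'=-\bar y-P_to_s^0$, so
\[
\frac d{ds}\big[\cosh(T-s)\,\bar y-\sinh(T-s)\,\bar u\big]=\sinh(T-s)\,P_to^0_s .
\]
Integrating over $[t,T]$ gives $\hat y_t=\vartheta_tu_t-f_0(t)$, where $\vartheta_t=\tanh(T-t)$ and $f_0$ is bounded.

Let $Y_t=\int_0^t\hat y_s\,ds$ and $X=u+Y$. Since $P_tw_s=0$ for $s\ge t$,
\begin{equation}\label{X}
X_t=-P_t\int_0^Tw_s\,ds-P_t\int_0^to^0_s\,ds .
\end{equation}
Also $(\vartheta Y)'=u-(1-\vartheta^2)X-\vartheta f_0$, and $\vartheta Y$ vanishes at $0$ and at $T$. Hence
\begin{equation}\label{intu}
\int_0^Tu_t\,dt=\int_0^T\Big(\frac{X_t}{\cosh^2(T-t)}+\vartheta_tf_0(t)\Big)dt .
\end{equation}
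Define
\[
\tilde u_t=\frac{X_t}{\cosh(T-t)},\qquad
(\tilde Sv)_s=\int_0^T\frac{(Q_s-P_s)v_t}{\cosh(T-t)}\,dt .
\]
The operator $Q_s-P_s$ is an orthogonal projection that fixes $w_s$. So \eqref{X} and \eqref{intu} give, with bounded $f_1$ and $f_2$,
\[
(v,\tilde u)=-(\tilde Sv,w)+(v,f_1)\quad\text{for all admissible }v,\qquad w=\tilde S\tilde u+f_2 .
\]
Thus $(\tilde u,w)$ satisfies \eqref{pair} for $\tilde S$. The total variation kernel of $\tilde S$ is $2/\cosh(T-t)$, so its gain is $2\sqrt{T\tanh T}<2\sqrt T$.

For $p<p(2\sqrt T)$, Lemma \ref{skew} gives $X\in L^p$. The equation $Y'=\vartheta(X-Y)-f_0$ gives $Y\in L^p$, and hence $u\in L^p$.

\emph{Asymptotics.} As $p\downarrow2$,
\[
\frac{M_p}{p-2}\longrightarrow\max_{s\ge0}\frac{s}{2\cosh s}=0.3313\ldots
\]
Therefore $\kappa\,(p(\kappa)-2)\to3.017\ldots$ as $\kappa\to\infty$. Since $\kappa_0/\sqrt T\to1$, the stated limits follow.
\end{proof}

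The exact value of $p^*$ for the regulator is not determined here. Theorem \ref{reg} locates $p^*-2$ asymptotically within a factor of about two.

\end{document}
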